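# On the Label Noise That Accurate Learners Must Memorize: Connections with Littlestone and VC Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between learned weights and training labels, given the inputs, measures how much label noise a learner memorizes. Small values are known to prevent overfitting to noise. We ask how small this information can be for a learner that is still accurate, and answer the question for binary classification with bounded label noise. For a class of finite VC dimension, only two behaviors are possible. If the class has finite Littlestone dimension, the necessary information decays exponentially with the sample size $n$, and we identify the exponent. Otherwise it decays as $n^{-2}$, up to one logarithm. For VC dimension $d$ and clean test error $\varepsilon$, a Gibbs algorithm run on a Lipschitz envelope of the training error stores $\tilde O(d^3/(n\varepsilon)^2)$ nats. For linear classifiers this is optimal up to logarithms. Finally, fixing the random seed leaves the exponential rate intact but turns $n^{-2}$ into $n^{-1+o(1)}$.

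## 1 Introduction

A classifier trained on corrupted labels has to use those labels, yet it would ideally retain nothing about the corruption. Following Achille and Soatto (2018), Harutyunyan (2023, Chapter 2) measures what is retained by the *label noise information* $I(W;\mathbf Y\mid\mathbf X)$. Here $W$ denotes the learned weights, and $\mathbf X$ and $\mathbf Y$ the training inputs and labels. That work proves that a learner with little label noise information cannot fit much of the noise, and designs training methods to reduce it.

This quantity charges nothing for learning the target. When the clean labels are a function of the inputs, it only counts information about which labels were flipped. An oracle that always returns the target would have none. It is therefore natural to ask how close a real learner can come to this oracle: *how much label noise must be memorized in order to learn?*

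Existing techniques give two upper bounds. A learner that selects one of the labelings realized by a class of VC dimension $d$ stores at most $d\log(en/d)$ nats. The Gibbs algorithm, run on a cover built from the inputs, achieves $O(1/n)$ at any fixed accuracy (see Beimel et al., 2013; Xu and Raginsky, 2017). We show that under bounded noise, $1/n$ is not the optimal rate for any class. The optimal rate depends on whether the class is online learnable.

### 1.1 Our contributions

Let $M_n$ be the least worst-case label noise information of a learner that reaches clean test error $\varepsilon$ from $n$ examples, when each label is flipped with probability at most $p$. The formal definition is in Section 1.2.

**Theorem 1.1.** Fix $p\in(0,1/2)$, $\varepsilon\in(0,1/8]$, and a class $\mathcal H$ of finite VC dimension with at least two hypotheses.

(a) If $\mathcal H$ has finite Littlestone dimension, then $M_n=e^{-\Theta(n)}$.

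(b) Otherwise, $M_n=\Omega(n^{-2})$ and $M_n=O(n^{-2}\log n)$.

For example, indicators of hyperplanes fall under (a), while indicators of halfspaces fall under (b). Our other results refine this statement.

1. At the optimal sample size, every accurate learner memorizes $\Omega(d)$ nats of noise (Section 2).
2. A new learner stores $\tilde O(d^3/(n\varepsilon)^2)$ nats on every class. For linear classifiers, this matches our lower bound in $d$, $n$ and $\varepsilon$ up to logarithms (Section 3).
3. The exponent in (a) is given exactly by a connectivity parameter of the class, for all but countably many $\varepsilon$ (Section 4).
4. If information is measured with the random seed held fixed, the rate in (b) becomes $n^{-1+o(1)}$ (Section 5).

All proofs are given in Appendix A.

### 1.2 Notation and preliminaries

**Learning setup.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. Throughout, $p\in(0,1/2)$ and $\varepsilon\in(0,1/8]$. A distribution $P$ on $\mathcal X\times\{0,1\}$, with input marginal $\mu$, is *admissible* if some target $h\in\mathcal H$ satisfies $P(Y\ne h(x)\mid X=x)\le p$ for all $x$. The noise is *uniform* if equality holds for all $x$.

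A learner is a kernel $Q_{W|S}$ that receives $n$ i.i.d. examples $S=(\mathbf X,\mathbf Y)$. Its output $W$ determines a classifier $f_W$, which need not belong to $\mathcal H$. The learner is *accurate* if $\mathbb E\,\mu(f_W\neq h)\le\varepsilon$ for every admissible $P$. We define
$$
M_n=\inf_{\text{accurate }Q}\ \sup_{\text{admissible }P}\ I(W;\mathbf Y\mid\mathbf X),
$$
with $\inf\emptyset=\infty$. Our lower bounds use only uniform noise and hold even if the learner knows $\mu$. Our upper bounds allow instance-dependent noise and bound the information for every value of $\mathbf X$. We make the usual measurability assumptions, which are automatic when $\mathcal X$ is countable.

**Notation.** Information is measured in nats. We write $\mathrm{TV}$ for total variation distance, $\rho$ for Hamming distance, and $\hat\mu$ for the empirical distribution of the inputs. The noise level enters through
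$$
\gamma=1-2p,\qquad \chi=\frac{\gamma^2}{1-\gamma^2},\qquad \beta=-\log\big(2\sqrt{p(1-p)}\big).
$$
Let $V\subseteq\{0,1\}^n$ be the set of labelings of $\mathbf X$ by $\mathcal H$. We identify each labeling with a fixed hypothesis that realizes it.

**Combinatorial dimensions.** The *Littlestone dimension* is the largest depth of a complete binary tree, with points at the internal nodes and labels $0$ and $1$ on the two edges below each node, such that every root-to-leaf path agrees with some hypothesis. Exchanging the roles of points and hypotheses gives the *dual Littlestone dimension* $L^*$.

We say that $\mathcal H$ *contains an $r\times m$ grid* if there are points $z_0$ and $z_{j,l}$, for $j\in[r]$ and $l\in[m]$, and hypotheses $h_t\in\mathcal H$, for $t\in\{0,\dots,m\}^r$, that all agree at $z_0$ and satisfy
$$
h_t(z_{j,l})=\mathbf 1\{l\le t_j\}.
$$

**Fact 1.2** (Sauer–Shelah lemma; Haussler, 1995). For $n\geq d$ we have $|V|\le(en/d)^d$. For $\alpha\in(0,1]$, any subset of $V$ with pairwise distances greater than $\alpha n$ has at most $e(d+1)(2e/\alpha)^d$ elements.

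**Fact 1.3** (Shelah and Hodges; see Alon et al., 2019, Theorem 3, applied to $\mathcal H$ and to its dual). The following are equivalent: the Littlestone dimension is infinite; $L^*$ is infinite; $\mathcal H$ contains a $1\times m$ grid for every $m$.

## 2 Accurate learning requires label noise information

A learner that ignores the noise must behave almost identically on all likely labelings of a given target. If two targets share some likely labelings, the learner must then treat the two targets alike. The following lemma makes this precise.

**Lemma 2.1.** Feed two distributions $P_0,P_1$ on a finite set into the same channel. Let $\bar Q_0,\bar Q_1$ be the output distributions, let $I_0,I_1$ be the mutual informations between input and output, and let $\omega=\sum_y\min\{P_0(y),P_1(y)\}$. Then
$$
\omega\,\mathrm{TV}(\bar Q_0,\bar Q_1)^2\le I_0+I_1 .
$$
If the channel is deterministic, the same holds without the square.

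An accurate learner has to distinguish distant targets. We obtain a lower bound by joining distant targets through many small steps, in $r$ independent directions.

**Theorem 2.2.** If $\mathcal H$ contains an $r\times m$ grid, then
$$
M_n\ge\frac{r}{32m^2}\exp\left(-\frac{8\chi n\varepsilon}{rm}\right).
$$

**Corollary 2.3.**

(a) Every class with $d\ge2$ satisfies $M_n\ge\frac{d-1}{32}\exp\big(-\frac{8\chi n\varepsilon}{d-1}\big)$.

(b) If $\mathcal H$ contains an $r\times m$ grid for every $m$, and $n\ge r/(\gamma^2\varepsilon)$, then
$$
M_n\ge\frac{r^3}{6000\,(\chi n\varepsilon)^2}.
$$
This applies with $r=1$ to every class of infinite Littlestone dimension. It applies with $r=\lfloor d/2\rfloor$ to the linear classifiers $x\mapsto\mathbf 1\{\langle w,x\rangle\ge0\}$ on $\mathbb R^d$, $d\geq 2$.

For $p$ bounded away from zero, the sample complexity of the problem is $n_0=d/(\gamma^2\varepsilon)$ up to a logarithm (Massart and Nédélec, 2006). Part (a) shows that any accurate learner using $O(n_0)$ examples stores $\Omega(d)$ nats of noise.

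**Remark 2.1.** The bound on the noise rate is what permits rates faster than $1/n$. Suppose instead that a learner has expected excess risk at most $\varepsilon$ under all distributions. Put all the mass on a point where two hypotheses differ, and move $P(Y=1)$ from $1/2-2\varepsilon$ to $1/2+2\varepsilon$ in $\lceil4\varepsilon\sqrt n\rceil$ equal steps. Consecutive distributions of $\mathbf Y$ have KL divergence $O(1)$, so their overlap $\omega$ is at least an absolute constant. The output distributions at the two ends are at distance at least $1/2$. By Lemma 2.1, the worst-case information is $\Omega(1/(1+n\varepsilon^2))$ for every class.

## 3 A method limiting label noise information

The Gibbs algorithm scores each candidate by its training error. The candidates that matter disagree with the target on about $n\varepsilon$ examples, and the noise on all of these examples enters their scores. To avoid this, we replace the training error by its lower $\gamma/2$-Lipschitz envelope,
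$$
L_{\mathbf y}(g)=\min_{v\in V}\Big\{\rho(v,\mathbf y)+\frac\gamma2\,\rho(v,g)\Big\}.\tag{1}
$$

> **Algorithm 1. Gibbs sampling from the Lipschitz envelope.**
>
> **Input:** training set $(\mathbf X,\mathbf Y)$, radius $k$, inverse temperature $\eta$.
>
> 1. Using $\mathbf X$ only, choose a maximal set $G\subseteq V$ with pairwise distances greater than $k$.
> 2. Draw $W=g\in G$ with probability proportional to $\exp(-\eta L_{\mathbf Y}(g))$.
> 3. Return the hypothesis that represents $W$.

With coefficient $1$ in place of $\gamma/2$, the score (1) would be the training error itself. The reason for the smaller coefficient is that the expected training error grows with slope at least $\gamma$ away from the target. The minimizer $v$ in (1) therefore stays near the target, however far away $g$ is. Up to a term shared by all candidates, each score then depends on the noise through only a few labels.

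**Proposition 3.1.** Fix the inputs and a clean labeling $h\in V$, and flip each label independently with probability at most $p$. Let
$$
\Lambda_h=\log\sum_{v\in V}e^{-\gamma^2\rho(v,h)/16}\le\log|V|.
$$
For $0<\eta\le\gamma/16$, Algorithm 1 satisfies
$$
I(W;\mathbf Y)\le\frac{256\,\eta^2\Lambda_h}{\gamma^2},\qquad
\mathbb E\,\rho(W,h)\le k+\frac{2\log|G|}{\gamma\eta}+\frac{2\log|V|}{\gamma^2}.
$$

The standard information bound for the Gibbs algorithm is of order $n\eta^2$. Here the factor $n$ is replaced by at most $\gamma^{-2}d\log(en/d)$. Choosing $\eta$ just large enough for accuracy gives the following result.

**Theorem 3.2.** There is an absolute constant $C$ such that, whenever $n\ge\frac{Cd}{\gamma^2\varepsilon}\log\frac1{\gamma\varepsilon}$,
$$
M_n\le\frac{C\,d^3}{(\gamma^2n\varepsilon)^2}\,\log^2\frac1\varepsilon\,\log\frac{2en}{d}.
$$

For linear classifiers and $p$ bounded away from zero, Corollary 2.3 and Theorem 3.2 agree up to logarithms throughout this range of $n$:
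$$
M_n=\tilde\Theta\big(d\,(n_0/n)^2\big).
$$
Thus the optimal learner stores about one nat of noise per parameter at the minimal sample size, and each doubling of the data divides this by about four.

**Remark 3.1.** For thresholds on the real line, at most two elements of $V$ lie at any given distance from $h$. Hence $\Lambda_h\le\log(1+32/\gamma^2)$, which can replace $d\log(2en/d)$ in the information bound. So $M_n=\Theta(n^{-2})$ for this class, and the lower bound in Theorem 1.1(b) is attained.

## 4 Exponential decay under finite Littlestone dimension

The lower bound of Section 2 used long paths with small steps. When there are no such paths, the class breaks into small and well-separated clusters. A learner can then report only the cluster, which the noise changes with exponentially small probability. We show that this strategy gives the optimal exponent.

**Definition 4.1** (Linking scale). For a finitely supported $\mu$ and a finite set $\mathcal C\subseteq\mathcal H$, let
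$$
\mathrm{rad}_\mu(\mathcal C)=\min_{f:\mathcal X\to[0,1]}\ \max_{h\in\mathcal C}\ \mathbb E_\mu|f-h|.
$$
Let $\mathrm{link}_\mu(\mathcal C)$ be the least $\tau\geq 0$ for which joining all pairs with $\mu(h\ne h')\le\tau$ makes $\mathcal C$ connected. The *linking scale* of $\mathcal H$ is
$$
\tau_{\mathcal H}(\varepsilon)=\inf\{\mathrm{link}_\mu(\mathcal C):\ \mathrm{rad}_\mu(\mathcal C)>\varepsilon\},
$$
where the infimum is over both $\mu$ and $\mathcal C$.

This function is nondecreasing. We write $\tau_{\mathcal H}(\varepsilon-)$ for its left limit, which equals $\tau_{\mathcal H}(\varepsilon)$ for all but countably many $\varepsilon$.

**Theorem 4.1.** For every class of finite VC dimension,
$$
\beta\,\tau_{\mathcal H}(\varepsilon-)\le\liminf_{n\to\infty}\frac1n\log\frac1{M_n}\le\limsup_{n\to\infty}\frac1n\log\frac1{M_n}\le\beta\,\tau_{\mathcal H}(\varepsilon).
$$

The exponent is the product of a term that depends only on the noise and a term that depends only on the class and the accuracy. It remains to decide when the second term is positive.

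**Proposition 4.2.** If $\mathcal H$ has finite Littlestone dimension, then $\varepsilon\,2^{-L^*-2}\le\tau_{\mathcal H}(\varepsilon)\le1$. Otherwise $\tau_{\mathcal H}(\varepsilon)=0$.

Theorem 4.1 and Proposition 4.2 give Theorem 1.1(a). Corollary 2.3(b) and Theorem 3.2 give Theorem 1.1(b).

**Remark 4.1.** Let $\mathcal H$ be the $r\times m$ grid itself, on its $rm+1$ points. If $\mathrm{link}_\mu(\mathcal C)=\tau$, then every point on which $\mathcal C$ is not constant has mass at most $\tau$. Hence $\mathrm{rad}_\mu(\mathcal C)\le rm\tau/2$, with equality for $\mathcal C=\mathcal H$ and mass $\tau$ on each $z_{j,l}$. Therefore
$$
M_n=\exp\Big(-(2\beta+o(1))\frac{n\varepsilon}{rm}\Big).
$$
For $r=1$ we have $2^{L^*}\le m+1$, so the exponential dependence on $L^*$ in Proposition 4.2 is necessary.

## 5 The case of a fixed seed

Harutyunyan (2023, Chapters 3 and 4) stresses that training is often made deterministic by fixing the random seed. To cover this case, write $W=A(S,R)$, where $A$ is deterministic and $R$ is an independent seed. Define $M_n^{\mathrm{seed}}$ in the same way as $M_n$, with $I(W;\mathbf Y\mid\mathbf X,R)$ as the cost. Since $R$ is independent of the data, $M_n^{\mathrm{seed}}\ge M_n$.

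**Theorem 5.1.** Theorem 4.1 also holds for $M_n^{\mathrm{seed}}$. If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then $M_n^{\mathrm{seed}}=n^{-1+o(1)}$.

Hidden randomness therefore does not improve the exponent for online learnable classes. For all other VC classes, it improves the rate quadratically.

## 6 Related work

**Label noise information.** Achille and Soatto (2018) introduced $I(W;\mathbf Y\mid\mathbf X)$ in a decomposition of the cross-entropy loss. Harutyunyan et al. (2020) used Fano's inequality to show that fitting noisy labels forces it to be large, and Nikolaou (2026) studies the resulting storage of noise by interpolators. These lower bounds assume small *training* error. Ours assume only small *test* error.

**Necessity of memorization.** Feldman (2020), Brown et al. (2021) and Attias et al. (2024) exhibit problems on which accuracy requires memorizing training examples. Feldman et al. (2025) study how such memorization trades off against sample size. Hanneke and Wang (2026) study the evaluated conditional mutual information of VC learning. We isolate the information about label flips, with the inputs and the target both given.

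**Privacy and the Littlestone dimension.** Finite Littlestone dimension characterizes approximately private learning (Alon et al., 2019; Bun et al., 2020). It is also closely tied to learning with bounded $I(W;S)$ (Bassily et al., 2018; Livni and Moran, 2020; Pradeep et al., 2022). The obstruction in those results comes from having to hide the inputs. When only labels are protected, finite VC dimension suffices (Beimel et al., 2013, in the model of Chaudhuri and Hsu, 2011). Theorem 1.1 shows that the Littlestone dimension still governs the rate when the inputs are free.

**Techniques.** Sampling from a cover built from the inputs is standard in label-private learning. The envelope (1) is the construction of McShane (1934), and smoothing a loss over nearby hypotheses also underlies Entropy-SGD (Chaudhari et al., 2017). Our concentration step is the exponential Efron–Stein argument of Boucheron et al. (2013). The proof of Theorem 2.2 follows the pattern of Assouad's method, and the splitting argument for Proposition 4.2 is close to the construction of good sets by Malliaris and Shelah (2014). The upper bound of Theorem 5.1 uses correlated sampling, as Bun et al. (2023) do to obtain replicable algorithms.

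## 7 Conclusion

We determined how quickly the label noise information of an accurate learner can vanish. The decay is exponential for online learnable classes and quadratic, up to a logarithm, for all other VC classes. We do not know whether the factor $\log n$ is needed for some class. Our learners know the noise bound $p$, are not computationally efficient in general, and make no attempt to limit $I(W;\mathbf X)$. Finding a gradient-based counterpart of Algorithm 1 is a natural next step.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $Q_y$ be the output distribution on input $y$. By the triangle inequality and Pinsker's inequality, for every $y$,
$$
\mathrm{TV}(\bar Q_0,\bar Q_1)^2\le2\,\mathrm{TV}(Q_y,\bar Q_0)^2+2\,\mathrm{TV}(Q_y,\bar Q_1)^2\le\mathrm{KL}(Q_y\|\bar Q_0)+\mathrm{KL}(Q_y\|\bar Q_1).
$$
Multiply by $\min\{P_0(y),P_1(y)\}$ and sum over $y$, using $I_a=\sum_yP_a(y)\,\mathrm{KL}(Q_y\|\bar Q_a)$.

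If $Q_y$ is a point mass at $w$, then $\mathrm{TV}(Q_y,\bar Q_a)=1-\bar Q_a(w)\le-\log\bar Q_a(w)=\mathrm{KL}(Q_y\|\bar Q_a)$. The same argument then applies without squares. ∎

We will need two estimates of the overlap. Under uniform noise, two clean labelings at Hamming distance $b$ give an overlap $\omega_b$ that depends only on $b$ and is nonincreasing in $b$. It satisfies
$$
\omega_b\ge\tfrac12(1+\chi)^{-b}\quad\text{for all }b,\qquad\quad
\omega_b\ge\frac{e^{-\beta b}}{b+1}\quad\text{for even }b.\tag{2}
$$
For the first estimate, Cauchy–Schwarz gives $(1-\gamma^2)^b=\big(\sum_y\sqrt{P_0(y)P_1(y)}\big)^2\le2\omega_b$. For the second, labelings equidistant from the two clean ones contribute $\binom b{b/2}(p(1-p))^{b/2}$, and $\binom b{b/2}\ge2^b/(b+1)$.

### A.2 Proof of Theorem 2.2

Consider an accurate learner with worst-case information $M$. Let $\mu$ put mass $\tau=8\varepsilon/(rm)$ on each $z_{j,l}$ and the rest on $z_0$. Use uniform noise, and let $P_t$ be the distribution of $W$ when the target is $h_t$.

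Let $\mathbf Y^{(j)}$ be the labels of the examples that fall in row $j$, and let $I_j(t)=I(W;\mathbf Y^{(j)}\mid\mathbf X)$ under target $h_t$. Given $\mathbf X$, these blocks of labels are independent. Hence
$$
\sum_{j=1}^rI_j(t)\le M\quad\text{for every }t.\tag{3}
$$

**One step.** Let $t'$ be obtained from $t$ by increasing $t_j$ by one. The two targets differ on $b\sim\mathrm{Bin}(n,\tau)$ training inputs, all in row $j$. Given $\mathbf X$, the channel from $\mathbf Y^{(j)}$ to $W$ is the same under both targets, because the other labels are independent of $\mathbf Y^{(j)}$ and have the same distribution. By (2),
$$
\mathbb E\,\omega_b^{-1}\le2(1+\tau\chi)^n\le K,\qquad K:=2e^{n\tau\chi}.
$$
Applying Lemma 2.1 given $\mathbf X$, and averaging with Cauchy–Schwarz, we get
$$
\mathrm{TV}(P_t,P_{t'})\le\sqrt{K\big(I_j(t)+I_j(t')\big)}.
$$

**One line.** Fix $j$ and all coordinates of $t$ other than $t_j$. Let $\Delta$ be the total variation diameter of the resulting $m+1$ distributions $P_t$, and let $\bar I$ be the mean of $I_j(t)$ over them. Summing the $m$ steps and using Cauchy–Schwarz,
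$$
\Delta\le\sqrt{2Km(m+1)\bar I}\le2m\sqrt{K\bar I}.
$$
Now average uniformly over $j$ and the other coordinates. By (3) and Jensen's inequality, the average diameter satisfies $\bar\Delta\le2m\sqrt{KM/r}$.

**Accuracy.** On a fixed line, pair $t_j=a$ with $t_j=m-a$. These targets differ at $|m-2a|$ points of row $j$. At each such point, the two error probabilities of $f_W$ sum to at least $1-\Delta$. The mean of $|m-2a|$ over $a\in\{0,\dots,m\}$ is at least $m/2$. So the expected number of misclassified points in row $j$, averaged over the line, is at least $m(1-\Delta)/4$. Averaging the test error over all $t$ gives
$$
\varepsilon\ge\tau r\,\frac m4(1-\bar\Delta)=2\varepsilon(1-\bar\Delta).
$$
Thus $\bar\Delta\ge1/2$, and $M\ge r/(16m^2K)$. ∎

### A.3 Proof of Corollary 2.3

A shattered set of $d$ points gives a $(d-1)\times1$ grid, which proves (a).

For (b), let $u=\chi n\varepsilon/r\ge1$ and $m=\lceil4u\rceil\le5u$. Theorem 2.2 gives $M_n\ge r/(800e^2u^2)$, and $800e^2<6000$. The claim for infinite Littlestone dimension follows from Fact 1.3. For linear classifiers, take $z_0=0$, $z_{j,l}=e_{2j-1}-l\,e_{2j}$ and $w_t=\sum_j(t_je_{2j-1}+e_{2j})$, so that $\langle w_t,z_{j,l}\rangle=t_j-l$. ∎

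### A.4 Proof of Proposition 3.1

We use two standard facts. Write $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb E F\log\mathbb E F$.

**Fact A.1** (Donsker–Varadhan inequality). For distributions $P,Q$ and bounded $f$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**Fact A.2** (Boucheron et al., 2013, Theorem 6.6, with $e^{-x}+x-1\le x^2/2$ for $x\ge0$). Let $Z$ be a bounded function of independent random variables. For each $i$, let $Z^{(i)}\le Z$ be a bounded function of all of them except the $i$-th. Then for $\theta\ge0$,
$$
\mathrm{Ent}(e^{\theta Z})\le\frac{\theta^2}2\,\mathbb E\Big[e^{\theta Z}\sum_i(Z-Z^{(i)})^2\Big].
$$

**Step 1: localization.** Let $\sigma_i=1$ if the $i$-th label is flipped, and $\sigma_i=-1$ otherwise. Then $\mathbb E\sigma_i\le-\gamma$. For $v\in V$, let $D_v=\{i:v_i\ne h_i\}$, so that $\rho(h,\mathbf Y)-\rho(v,\mathbf Y)=\sum_{i\in D_v}\sigma_i$. Therefore
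$$
L_{\mathbf Y}(g)=\rho(h,\mathbf Y)+\frac\gamma2\rho(h,g)-Z_g,\tag{4}
$$
where
$$
Z_g=\max_{v\in V}\Big\{\sum_{i\in D_v}\sigma_i+\frac\gamma2\big(\rho(h,g)-\rho(v,g)\big)\Big\}.
$$
The term with $v=h$ is zero. By the triangle inequality, the term for $v$ is at most $T_v:=\sum_{i\in D_v}(\sigma_i+\gamma/2)$. Hence $0\le Z_g\le\max_vT_v$, and every maximizer $\hat v$ in the definition of $Z_g$ satisfies
$$
|D_{\hat v}|\le N:=\max\{|D_v|:T_v\ge0\}.
$$

Hoeffding's lemma gives $\mathbb Ee^{\theta T_v}\le\exp\big(|D_v|(\theta^2-\theta\gamma)/2\big)$ for $\theta\ge0$. Taking $\theta=\gamma$ yields
$$
\mathbb E\max_vT_v\le\gamma^{-1}\log|V|.\tag{5}
$$
Taking $\theta=\gamma/2$ yields $\Pr(T_v\ge0)\le e^{-\gamma^2|D_v|/8}$. With $a=\gamma^2/16$, it follows that
$$
\mathbb Ee^{aN}\le\sum_{v\in V}e^{a|D_v|}\Pr(T_v\ge0)\le e^{\Lambda_h}.\tag{6}
$$

**Step 2: concentration of a score.** Fix $g$ and write $Z=Z_g$. Let $Z^{(i)}$ be its value when $\sigma_i$ is set to $-1$. Then $0\le Z-Z^{(i)}\le2\cdot\mathbf 1\{i\in D_{\hat v}\}$. By Fact A.2,
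$$
\mathrm{Ent}(e^{\theta Z})\le2\theta^2\,\mathbb E[Ne^{\theta Z}].
$$
Apply Fact A.1 to $f=aN$, where $Q$ is the distribution of the noise and $P$ is its tilt by $e^{\theta Z}$. With (6), this gives
$$
a\,\mathbb E[Ne^{\theta Z}]\le\mathrm{Ent}(e^{\theta Z})+\Lambda_h\,\mathbb Ee^{\theta Z}.
$$
For $0<\theta\le\gamma/8$ we have $2\theta^2/a\le1/2$. Combining the last two displays,
$$
\frac{d}{d\theta}\Big(\frac1\theta\log\mathbb Ee^{\theta Z}\Big)=\frac{\mathrm{Ent}(e^{\theta Z})}{\theta^2\,\mathbb Ee^{\theta Z}}\le\frac{4\Lambda_h}a=\frac{64\Lambda_h}{\gamma^2}.
$$
Integrate from $0$ to $2\eta\le\gamma/8$. With $F_g=\eta(Z_g-\mathbb EZ_g)$, we obtain
$$
\log\mathbb Ee^{2F_g}\le B:=256\,\eta^2\Lambda_h/\gamma^2\quad\text{for every }g\in G.\tag{7}
$$

**Step 3: information.** Let $\pi$ be the distribution on $G$ with $\pi(g)\propto\exp\big(-\frac{\eta\gamma}2\rho(h,g)+\eta\,\mathbb EZ_g\big)$. It does not depend on $\mathbf Y$. The term $\rho(h,\mathbf Y)$ in (4) cancels on normalization, so
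$$
Q(g\mid\mathbf Y)=\frac{\pi(g)e^{F_g}}{\sum_{g'}\pi(g')e^{F_{g'}}}.
$$
Since $\mathbb EF_g=0$, Jensen's inequality gives $\mathbb E\log\sum_g\pi(g)e^{F_g}\ge0$. Therefore
$$
I(W;\mathbf Y)\le\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid\mathbf Y)\,\|\,\pi\big)\le\mathbb EF_W.
$$
Next apply Fact A.1 to the joint distribution of $(W,\mathbf Y)$ and the product of its marginals. By (7),
$$
2\,\mathbb EF_W\le I(W;\mathbf Y)+B.
$$
The information is finite, so these two inequalities give $I(W;\mathbf Y)\le B$.

**Step 4: distance to the target.** The entropy of $Q(\cdot\mid\mathbf Y)$ equals $\eta\,\mathbb E[L_{\mathbf Y}(W)\mid\mathbf Y]+\log\sum_{g\in G} e^{-\eta L_{\mathbf Y}(g)}$, and it is at most $\log|G|$. By maximality, $G$ contains a point within distance $k$ of $h$. Hence
$$
\mathbb E[L_{\mathbf Y}(W)\mid\mathbf Y]\le\min_{g\in G}L_{\mathbf Y}(g)+\frac{\log|G|}\eta\le\rho(h,\mathbf Y)+\frac{\gamma k}2+\frac{\log|G|}\eta.
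$$
Substituting (4), and using $Z_W\le\max_vT_v$ together with (5), gives the second claim. ∎

### A.5 Proof of Theorem 3.2

Let $\Lambda=d\log(2en/d)$ and $\Gamma=4d\log(1/\varepsilon)$. For a large enough $C$, the assumption on $n$ implies $\gamma^2n\varepsilon\ge\max\{256\Gamma,14\Lambda\}$. Run Algorithm 1 with
$$
k=\frac{n\varepsilon}8,\qquad\eta=\frac{16\Gamma}{\gamma n\varepsilon}\le\frac\gamma{16}.
$$
By Fact 1.2 and $\varepsilon\le1/8$, we have $\log|V|\le\Lambda$ and $|G|\le e(d+1)(16e/\varepsilon)^d\le e^\Gamma$. Proposition 3.1 gives, for every $\mathbf x$,
$$
I(W;\mathbf Y\mid\mathbf X=\mathbf x)\le\frac{2^{16}\,\Gamma^2\Lambda}{(\gamma^2n\varepsilon)^2},
$$
which is the claimed bound.

To check accuracy, we use the standard estimate
$$
\mathbb E\sup_{g\in\mathcal H}\big[\mu(g\ne h)-2\hat\mu(g\ne h)\big]\le3\Lambda/n.\tag{8}
$$
To prove it, let $a_i$ and $a_i'$ indicate that $g\neq h$ on the $i$-th training input and on an independent copy of it. The left side is at most $\frac1n\mathbb E\sup_g\sum_i(a_i'-2a_i)$. Condition on the $2n$ inputs and swap each pair independently at random. Each summand is then identically $0$, identically $-1$, or uniform on $\{1,-2\}$. In all three cases its moment generating function at $1/3$ is at most $1$. There are at most $e^\Lambda$ patterns on the $2n$ inputs, so the expected maximum is at most $3\Lambda$.

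By (8) and Proposition 3.1,
$$
\mathbb E\,\mu(f_W\ne h)\le\frac{2k}n+\frac{4\Gamma}{\gamma\eta n}+\frac{4\Lambda}{\gamma^2n}+\frac{3\Lambda}n\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2=\varepsilon.\qquad∎
$$

### A.6 Proof of Theorem 4.1

**Lower bound on $M_n$.** Fix $\mu$ and $\mathcal C$ with $\mathrm{rad}_\mu(\mathcal C)>\varepsilon$, and fix $\tau>\mathrm{link}_\mu(\mathcal C)$. Consider an accurate learner with worst-case information $M$. Let $P_h$ be the distribution of $W$ under target $h$ and uniform noise.

Fix $h_0\in\mathcal C$ and let $f(x)=P_{h_0}(f_W(x)=1)$. For some $h\in\mathcal C$,
$$
\mathrm{rad}_\mu(\mathcal C)\le\mathbb E_\mu|f-h|=\mathbb E_{W\sim P_{h_0}}\,\mu(f_W\ne h)\le\varepsilon+\mathrm{TV}(P_{h_0},P_h).
$$
Join $h_0$ to $h$ by a path in $\mathcal C$ with fewer than $|\mathcal C|$ steps, each of length at most $\mathrm{link}_\mu(\mathcal C)$. With probability $1-o(1)$, the two ends of a step differ on at most $b_n=2\lceil n\tau/2\rceil$ training inputs. Applying Lemma 2.1 given $\mathbf X$ and averaging, we get
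$$
\mathrm{rad}_\mu(\mathcal C)-\varepsilon\le|\mathcal C|\Big(o(1)+\sqrt{2M/\omega_{b_n}}\Big).
$$
The $o(1)$ term does not depend on the learner. By (2), $M_n\ge e^{-(\beta\tau+o(1))n}$. Taking the infimum over $\tau$, $\mu$ and $\mathcal C$ proves the last inequality of the theorem.

**Upper bound on $M_n$.** If $\tau_{\mathcal H}(\varepsilon-)=0$, the first inequality follows from Theorem 3.2. Otherwise fix $0<\tau<\tau_{\mathcal H}(\varepsilon-)$, and choose $\delta\in(0,\varepsilon/2)$ with $\tau<\tau_{\mathcal H}(\varepsilon-2\delta)$.

Given $\mathbf X$, join two elements of $V$ if their distance is at most $n\tau$. Every connected component $\mathcal C$ has $\mathrm{link}_{\hat\mu}(\mathcal C)\le\tau$, and hence $\mathrm{rad}_{\hat\mu}(\mathcal C)\le\varepsilon-2\delta$. Let $f$ attain this radius.

We next replace $f$ by a function that generalizes. By Fact 1.2, there are $g_1,\dots,g_K\in\mathcal C$ such that every element of $\mathcal C$ is within distance $\delta n$ of one of them. Allowing repetitions, we may take $K$ to depend only on $d$ and $\delta$. The values of $g_1,\dots,g_K$ partition $\mathcal X$ into cells. Let $f_{\mathcal C}$ equal the $\hat\mu$-average of $f$ on each cell, and zero on cells without training inputs. Each $g_i$ is constant on cells, so $\mathbb E_{\hat\mu}|f_{\mathcal C}-g_i|=\mathbb E_{\hat\mu}|f-g_i|$. Therefore
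$$
\mathbb E_{\hat\mu}|f_{\mathcal C}-g|\le\varepsilon-\delta\quad\text{for all }g\in\mathcal C.\tag{9}
$$

So far only $\mathbf X$ has been used. The learner now finds a minimizer of $\rho(v,\mathbf Y)$ over $V$ and takes its component $\hat{\mathcal C}$. It outputs the classifier $\mathbf 1\{f_{\hat{\mathcal C}}>R\}$, where the seed $R$ is uniform on $[0,1]$.

*Information.* In the notation of Appendix A.4, take $e^\theta=\sqrt{(1-p)/p}$. Then $\mathbb Ee^{\theta\sigma_i}\le e^{-\beta}$, so $\Pr(\rho(v,\mathbf Y)\le\rho(h,\mathbf Y)\mid\mathbf X)\le e^{-\beta\rho(v,h)}$. Every $v$ outside the component of $h$ has $\rho(v,h)>n\tau$. Hence $\hat{\mathcal C}$ differs from that component with probability at most
$$
q_n=(en/d)^de^{-\beta n\tau}.
$$
Given $(\mathbf X,R)$, the output is a function of $\hat{\mathcal C}$. Let $H_2$ denote binary entropy. For large $n$, Fano's inequality gives
$$
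I(W;\mathbf Y\mid\mathbf X)\le I(W;\mathbf Y\mid\mathbf X,R)\le H_2(q_n)+q_n\,d\log(en/d)=e^{-(\beta\tau-o(1))n}.\tag{10}
$$

*Accuracy.* By (9), $\mathbb E\,\hat\mu(f_W\ne h)\le\varepsilon-\delta+q_n$. The set $\{f_W\ne h\}$ is a Boolean combination of $K+1$ members of $\mathcal H$. Such sets form a class of finite VC dimension that does not depend on $n$. By uniform convergence, $\mathbb E\,\mu(f_W\ne h)\le\varepsilon-\delta+o(1)$, uniformly over admissible distributions. So the learner is accurate for large $n$. Letting $\tau\uparrow\tau_{\mathcal H}(\varepsilon-)$ completes the proof. ∎

### A.7 Proof of Proposition 4.2

Suppose first that the Littlestone dimension is infinite. By Fact 1.3, there is a $1\times m$ grid for every $m$. Under the uniform distribution on its points $z_{1,l}$, the grid has radius $1/2$ and is connected at scale $1/m$. Hence $\tau_{\mathcal H}(\varepsilon)=0$.

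Now suppose it is finite, so that $L^*<\infty$. A point mass where two hypotheses differ shows that $\tau_{\mathcal H}(\varepsilon)\le1$. For the lower bound, let $g_0,\dots,g_m\in\mathcal H$ satisfy $\mu(g_{i-1}\ne g_i)\le\tau$ for all $i$, and fix $c\in\{0,1\}$.

*Claim.* If $A\subseteq\{g_0=c,\ g_m=1-c\}$ and $\mu(A)>(2^j-1)\tau$, then there is a dual Littlestone tree of depth $j$ whose paths are all realized by points of $A$.

For $j=0$, this says that $A$ is nonempty. For $j\ge1$, the numbers $\mu(A\cap\{g_i\ne c\})$ go from $0$ to $\mu(A)$ in increments of at most $\tau$. The first of them to exceed $(2^{j-1}-1)\tau$ is at most $2^{j-1}\tau$. The corresponding $g_i$ therefore splits $A$ into two parts, each of mass greater than $(2^{j-1}-1)\tau$. Place $g_i$ at the root and apply induction to both parts. This proves the claim.

Taking $j=L^*+1$ and both values of $c$ gives $\mu(g_0\ne g_m)\le2^{L^*+2}\tau$. The radius of a set is at most its diameter, so $\mathrm{rad}_\mu(\mathcal C)\le2^{L^*+2}\,\mathrm{link}_\mu(\mathcal C)$ for all $\mu$ and $\mathcal C$. ∎

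### A.8 Proof of Theorem 5.1

The first statement follows from $M_n^{\mathrm{seed}}\ge M_n$ and (10). We prove the second, with constants allowed to depend on $d$, $p$ and $\varepsilon$.

**Upper bound.** We implement Algorithm 1, with the parameters of Appendix A.5, by correlated sampling. The seed consists of independent standard exponential variables $E_g$, for $g\in\{0,1\}^n$. To sample from a distribution $Q$ on $G$, return $\arg\min_gE_g/Q(g)$.

With a common seed, two positive distributions $Q$ and $Q'$ both return $g$ with probability
$$
\Big(\sum_{g'}\max\Big\{\frac{Q(g')}{Q(g)},\frac{Q'(g')}{Q'(g)}\Big\}\Big)^{-1}\ge\frac{\min\{Q(g),Q'(g)\}}{1+\mathrm{TV}(Q,Q')}.
$$
So their outputs differ with probability at most $2\,\mathrm{TV}(Q,Q')$.

Fix $\mathbf X=\mathbf x$, and let $W^0$ be the sample produced from the averaged distribution $P_{W|\mathbf X=\mathbf x}$. It is a function of the seed alone. By Pinsker's inequality and Appendix A.5,
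$$
q:=\Pr(W\ne W^0\mid\mathbf X=\mathbf x)\le\sqrt{2I(W;\mathbf Y\mid\mathbf X=\mathbf x)}=O\big(n^{-1}\sqrt{\log n}\big).
$$
Fano's inequality gives $H(W\mid\mathbf X=\mathbf x,R)\le H_2(q)+q\log|G|=O(n^{-1}\log^{3/2}n)$, uniformly in $\mathbf x$. The kernel $Q_{W|S}$ is unchanged, so the learner remains accurate.

**Lower bound.** Take a $1\times n$ grid with mass $8\varepsilon/n$ on each $z_{1,l}$ and the rest on $z_0$, and use uniform noise. Consider an accurate learner with worst-case cost $M$, and let $P_t$ be the distribution of $W$ under $h_t$. Since $\mu(h_0\ne h_n)=8\varepsilon$, accuracy implies $2\varepsilon\ge8\varepsilon(1-\mathrm{TV}(P_0,P_n))$. Thus $\mathrm{TV}(P_0,P_n)\ge3/4$.

Fix consecutive targets $h_t$ and $h_{t+1}$, and condition on $(\mathbf X,R)$. Let $J$ be the sum of the two conditional informations, so that $\mathbb EJ\le2M$. Let $b\sim\mathrm{Bin}(n,8\varepsilon/n)$ count the inputs on which the targets differ. The channel is now deterministic. For any $\delta\in(0,1)$, Lemma 2.1 and Hölder's inequality give
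$$
\mathrm{TV}(P_t,P_{t+1})\le\mathbb E\min\{1,J/\omega_b\}\le\mathbb E\big[(J/\omega_b)^{1-\delta}\big]\le(2M)^{1-\delta}\Big(\mathbb E\,\omega_b^{-(1-\delta)/\delta}\Big)^\delta.
$$
Every exponential moment of $b$ is bounded uniformly in $n$. By (2), the last factor is therefore at most a constant $C_\delta$. Summing over the $n$ steps gives $3/4\le nC_\delta(2M)^{1-\delta}$. Since $\delta$ is arbitrary, $M_n^{\mathrm{seed}}\ge n^{-1-o(1)}$. ∎
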